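# Capacity Allocation for Noncooperative Users of Parallel Links: When the Largest Link Is Best for Everyone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designer has extra capacity to distribute over parallel links, on which finitely many selfish users split their flow. For M/M/1 delays, Korilis, Lazar and Orda proved that giving all of it to the largest link minimizes the equilibrium *price* (marginal cost) of every user. They obtained the same conclusion for the *cost* of every user when there are two users, or when all users occupy the same links. We remove both restrictions: for any number of users and any feasible demands, this allocation is the unique minimizer of each user's cost, up to relabeling of the links.

We also determine how far the rule extends. Let all links share a delay function $T(x)$ of the residual capacity $x$ that is smooth, has $T'<0<T''$, and is unbounded as $x\to0$. The rule minimizes every price in every instance if and only if $-T''/T'$ is nonincreasing and $-xT''/T'$ is nondecreasing. It minimizes every cost in every instance if and only if, in addition, $-xT''/T'\ge2$. Among the delays $x^{-\alpha}$, the M/M/1 exponent $\alpha=1$ is therefore the exact threshold for cost optimality.

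## 1. Introduction

When a network is upgraded, selfish users reroute their traffic, and the upgrade must be judged at the new Nash equilibrium. Korilis, Lazar and Orda [KOR94] studied this design problem for the parallel links game of [ORD93] with M/M/1 delays; see also [KOR97]. Their main result on capacity allocation [KOR94, Theorem 3.14] says that spending the whole capacity allowance on the largest link minimizes the prices of all users simultaneously. Users, however, minimize costs, and a lower price does not imply a lower cost. Cost optimality is stated in [KOR94, Propositions 3.15 and 3.16] for two users and for *consistent* users, who all route over the same links under every allowed configuration.

Later work has taken other directions. Safe ways of upgrading general topologies are given in [KOR99, ALT03], unsplittable flows are considered in [LIB99], and prices under elastic demands in [ABB06]. For infinitesimal users, [BHA13] shows that on parallel links with affine delays the budget is best spent on one link, and [FUJ15] identifies the strategy spaces that are immune to the Braess paradox. Infinitesimal users of parallel links all experience the same delay, so they cannot disagree about the design. We know of no earlier proof of cost optimality for an arbitrary finite set of users.

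The following example shows that costs behave differently from prices.

**Example:** Take three M/M/1 links of capacities $24$, $5$ and $1$, and two users with demands $14$ and $9$. The equilibrium flows are $(12,2,0)$ and $(8,1,0)$, and the first user has cost $4$. Now raise the third capacity to $1+\varepsilon$. No price and no link delay increases [KOR94, Lemma 3.5]. Yet the cost of the first user *rises*, to $4+\frac{4}{431}\varepsilon+o(\varepsilon)$, as verified in Appendix A. When that user moves flow to the third link, its competitor takes a larger share of the first.

Thus an upgrade can hurt a user even on parallel M/M/1 links. We prove that an upgrade of the largest link never does, and that every user strictly prefers it to any other use of the allowance. We then treat general delay functions of the residual capacity and find conditions that are necessary and sufficient for the rule to hold in all instances, both for prices and for costs. Two of the conditions are familiar from utility theory. They say that $-T$ has nonincreasing absolute and nondecreasing relative risk aversion, in the sense of Pratt and Arrow [PRA64, ARR65].

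From [KOR94] we take the problem and the plan of moving capacity gradually toward the largest link. We linearize the equilibrium conditions and pass to the adjoint system, a standard step in sensitivity analysis; related linear systems for splittable games appear in [KLI20]. The main work is to order the entries of the adjoint solution, which we do by attaching a convex function of the delay to each of its levels.

Section 2 describes the model and the conditions on the delay function. Section 3 proves that the conditions are sufficient, and Section 4 that they are necessary. Section 5 concludes. The longer proofs are given in full in the Appendix.

## 2. The Model

Users $i=1,\dots,I$, with demands $r^i>0$, share parallel links $l=1,\dots,L$. A *capacity configuration* is a vector $\mathbf c$ with
$$c_1\ge\dots\ge c_L>0,\qquad \sum_l c_l>\sum_i r^i .$$
User $i$ chooses flows $f^i_l\ge0$ that sum to $r^i$. The *residual capacity* of link $l$ is $x_l=c_l-\sum_i f^i_l$, and the cost of user $i$ is
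$$J^i=\sum_{l:\,f^i_l>0} f^i_l\,T(x_l),$$
where $T(x)=\infty$ for $x\le0$.

**Definition 2.1** *A delay function $T:(0,\infty)\to(0,\infty)$ is admissible if it is three times continuously differentiable, $T'<0<T''$, and $T(x)\to\infty$ as $x\downarrow0$.*

All delay functions below are admissible. The M/M/1 delay is $T(x)=1/x$.

At a Nash equilibrium, each user minimizes its cost given the flows of the others. By [ORD93], the parallel links game has exactly one equilibrium when delays are positive, strictly increasing, convex and continuously differentiable in the link flow where finite, and a user with infinite cost can always make it finite. This applies here, because the other users leave user $i$ more than $r^i$ units of capacity. In particular, all $x_l$ are positive at equilibrium.

Each user's problem is convex. A feasible flow with all $x_l>0$ is therefore the equilibrium exactly when there are numbers $\lambda^i$ with
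$$T(x_l)-f^i_lT'(x_l)\ge\lambda^i,\quad\text{with equality if } f^i_l>0. \tag{2.1}$$
As in [KOR94], $\lambda^i$ is called the *price* of user $i$.

### 2.1 Conditions on the Delay Function

Put
$$A(x)=-\frac{T''(x)}{T'(x)},\qquad E(x)=xA(x).$$
We consider three conditions, each required on all of $(0,\infty)$:

- **(C1)** $A$ is nonincreasing.
- **(C2)** $E$ is nondecreasing.
- **(C3)** $E\ge2$.

The M/M/1 delay has $A=2/x$ and $E\equiv2$, so it satisfies all three.

### 2.2 Scope of the Model

In a first-come-first-served M/M/1 queue, the sojourn time $S$ of a packet is exponential with rate $x$. Any expected penalty on $S$ is thus a function of the residual capacity.

- The penalty $S^\alpha$, $\alpha>0$, gives a multiple of $x^{-\alpha}$, with $E\equiv1+\alpha$. Conditions (C1) and (C2) hold, and (C3) holds exactly when $\alpha\ge1$.
- Lateness beyond a deadline $\theta>0$ gives $T=e^{-\theta x}/x$. Here $A=\theta+2/x-\theta/(1+\theta x)$ and $E=2+(\theta x)^2/(1+\theta x)$, and all three conditions hold.
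- The penalty $S+S^2/2$ gives $T=x^{-1}+x^{-2}$. Here $E=(2x+6)/(x+2)$, and (C2) fails.

## 3. Architecting the Capacity Configuration

### 3.1 Problem Formulation

An *instance* consists of the demands, an initial configuration $\mathbf c^0$ and an allowance $\Delta>0$. The designer chooses from
$$\mathcal C_\Delta=\Big\{\mathbf c:\ c_1\ge\dots\ge c_L;\ \ c_l\ge c^0_l\text{ for all }l;\ \ \sum_l(c_l-c^0_l)\le\Delta\Big\}.$$
Ordering the capacities loses nothing, since sorting a vector preserves the other constraints. Write $\mathbf e_l$ for the $l$-th unit vector and $\mathbf c^*=\mathbf c^0+\Delta\mathbf e_1$.

**Definition 3.1** [KOR94] *A configuration is userwise price (cost) optimal if it minimizes the equilibrium price (cost) of every user over $\mathcal C_\Delta$.*

### 3.2 Outline of Results

The numbers of users and links, and the demands, are arbitrary.

1. Under (C1)–(C3), adding capacity to link 1 strictly lowers every cost (Proposition 3.5). So does transferring capacity to link 1 (Theorem 3.9).
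2. Under (C1) and (C2), no price rises when capacity is transferred from a link to *any* larger link (Theorem 3.9). Theorem 3.13 of [KOR94] treats transfers to link 1 under M/M/1 delays.
3. Hence $\mathbf c^*$ is userwise price optimal under (C1) and (C2), and userwise cost optimal under (C1)–(C3) (Theorem 3.10).
4. Both statements in item 3 have exact converses (Theorem 4.5).

### 3.3 Structure and Sensitivity of the Nash Equilibrium

We use the delay $s=T(x)\in(\inf T,\infty)$ as the independent variable. Let $x(s)$ be the inverse of $T$, and define
$$w(s)=-x'(s),\qquad \rho(s)=-\frac{w(s)}{w'(s)},\qquad v(s)=\frac{x(s)}{w(s)} .$$
Since $w=-1/T'$ and $\rho=(T')^2/T''$, these functions are positive and $w$ is decreasing. For M/M/1 delays, $w=s^{-2}$, $\rho=s/2$ and $v=s$. In general $\rho w=1/A$, and differentiation gives
$$v=\rho E,\qquad v'=E-1,\qquad \rho'=1+\frac{A'}{A^2}=1-\frac1E+\frac{xE'}{E^2}, \tag{3.1}$$
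where $A,E,A',E'$ are evaluated at $x(s)$.

Thus (C1) is equivalent to
$$\rho(t)\le\rho(s)+t-s\quad\text{for all } s\le t. \tag{3.2}$$
Condition (C2) says that $v$ is concave. A positive concave function on a half-line unbounded to the right is nondecreasing, so (C2) also gives $v'\ge0$. Finally, (C2) and (C3) together give $\rho'\ge1/2$.

For a function $\phi$ of the delay and a number $\lambda$, set
$$\mathcal D\phi=\frac{\phi}{\rho}-\phi',\qquad a_\lambda(s)=1+\frac{\lambda-s}{\rho(s)} .$$
At a kink, $\phi'$ denotes the right derivative. Writing $y^+=\max(y,0)$, we have
$$\mathcal Dv=1,\qquad \mathcal D(\lambda-s)^+=\begin{cases}a_\lambda(s),&s<\lambda,\\0,&s\ge\lambda.\end{cases} \tag{3.3}$$

Let $s_l$ be the equilibrium delay of link $l$, and put $w_l=w(s_l)$ and $\rho_l=\rho(s_l)$.

**Lemma 3.2** *The equilibrium satisfies*
$$f^i_l=w_l(\lambda^i-s_l)^+,\qquad r^i=\sum_l f^i_l,\qquad c_l=x(s_l)+\sum_i f^i_l. \tag{3.4}$$
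*Moreover, $s_1\le\dots\le s_L$, and $s_l=s_m$ exactly when $c_l=c_m$. Conversely, any delays $\inf T<s_1\le\dots\le s_L$ and prices $\lambda^i>s_1$ form the equilibrium of the game whose demands and capacities are defined by (3.4).*

**Proof:** The first equation restates (2.1), which also gives the converse. For fixed prices, (3.4) expresses $c_l$ as a strictly decreasing function of $s_l$, the same for all links. □

User $j$ therefore occupies the links $1,\dots,L^j$ whose delay is less than $\lambda^j$. Let $\mathcal I_l=\{j:\lambda^j>s_l\}$, and define
$$a^j_l=a_{\lambda^j}(s_l),\qquad D_l=1+\sum_{j\in\mathcal I_l}a^j_l,\qquad W_k=\sum_{l\le k}w_l,\qquad \bar s_k=\frac1{W_k}\sum_{l\le k}w_ls_l .$$
For a vector $\mathbf h\in\mathbb R^L$, define the averages
$$H_k=\frac1{W_k}\sum_{l\le k}w_lh_l,\qquad H^j=H_{L^j}.$$
Our analysis rests on the linear system
$$h_l+\sum_{j\in\mathcal I_l}a^j_l\,(h_l-H^j)=g_l,\qquad l=1,\dots,L. \tag{3.5}$$
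The coefficients $a^j_l$ in it are positive. Evaluating it at a largest and at a smallest entry of $\mathbf h$ shows that
$$\min_m g_m\le h_l\le\max_m g_m\quad\text{for all } l. \tag{3.6}$$
In particular, (3.5) has a unique solution for every $\mathbf g$.

Fix a user $i$, and put
$$\phi(s)=(\lambda^i-s)^+,\qquad \psi(s)=(\lambda^i-s)^+(\bar s_{L^i}-s).$$
The *price sensitivity* of user $i$ is the solution of (3.5) for $g_l=\mathcal D\phi(s_l)$. Its *cost sensitivity* is the solution for $g_l=\mathcal D\psi(s_l)$. Both right-hand sides vanish for $l>L^i$. For $l\le L^i$ they are, respectively,
$$g_l=a^i_l\qquad\text{and}\qquad g_l=\lambda^i-s_l+(\bar s_{L^i}-s_l)\,a^i_l. \tag{3.7}$$
In both cases, (3.5) shows that links of equal delay have equal $h_l$.

**Lemma 3.3** *Along a line segment of capacity configurations, the equilibrium delays, flows, prices and costs are Lipschitz. Let a dot denote differentiation along the segment. At almost every point,*
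$$-W_{L^i}\dot\lambda^i=\sum_lh_l\dot c_l$$
*when $\mathbf h$ is the price sensitivity of user $i$, and*
$$-\dot J^i=\sum_lh_l\dot c_l$$
*when $\mathbf h$ is its cost sensitivity.*

**Proof:** Given in Appendix A. □

So $h_l$ measures what capacity on link $l$ is worth to user $i$ once all users have reacted. The lemma allows users to change their sets of links along the segment.

### 3.4 Efficiency of Capacity Addition

The example of Section 1 shows that a cost sensitivity can have negative entries. Its averages over the largest links are nevertheless positive.

**Lemma 3.4** *Under (C1)–(C3), the cost sensitivity of every user satisfies $H_p>0$ for $p=1,\dots,L$.*

**Proof:** Given in Appendix B. □

This is the only place where the sufficiency proof uses (C3).

**Proposition 3.5** *Under (C1)–(C3), adding capacity to link 1 strictly lowers the cost of every user.*

**Proof:** Lemma 3.4 gives $h_1=H_1>0$. Integrate the formula of Lemma 3.3. □

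For M/M/1 delays and such additions, [KOR94, Lemmata 3.6–3.8] covers the sum of the costs, consistent users, and two users.

### 3.5 Optimal Capacity Allocation

We now compare the entries of $\mathbf h$. By (3.5), for every number $\eta$,
$$D_l(h_l-\eta)=g_l-\eta+\sum_{j\in\mathcal I_l}a^j_l(H^j-\eta). \tag{3.8}$$
By (3.3), the right-hand side has the form $\mathcal DV(s_l)$, for a single function $V$ that does not depend on $l$. The next lemma controls the sign of such an expression.

**Lemma 3.6** *Assume (C1). Let $V$ be convex on an open interval of delays containing $s<t$. If $\mathcal DV(s)\le0$ and $V'(t)\le0$, then $\mathcal DV(t)\le0$. The conclusion is strict if $V$ is strictly convex.*

**Proof:** We have $V(s)\le\rho(s)V'(s)\le\rho(s)V'(t)$. By convexity and (3.2),
$$V(t)\le V(s)+(t-s)V'(t)\le\big(\rho(s)+t-s\big)V'(t)\le\rho(t)V'(t).$$
The first inequality is strict when $V$ is strictly convex. □

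**Lemma 3.7** *Under (C1) and (C2), the price sensitivity of every user satisfies $h_1\ge\dots\ge h_L\ge0$.*

**Proof:** Given in Appendix C. □

**Lemma 3.8** *Under (C1)–(C3), the cost sensitivity of every user satisfies $h_l<h_1$ whenever $c_l<c_1$.*

**Proof:** Given in Appendix C. □

These local comparisons integrate to global ones. Hats refer to the equilibrium under $\hat{\mathbf c}$.

**Theorem 3.9** *Let $\mathbf c\ne\hat{\mathbf c}$ be capacity configurations for the same demands.*

1. *Assume (C1) and (C2). If $\sum_{l\le k}\hat c_l\ge\sum_{l\le k}c_l$ for every $k$, then $\hat\lambda^i\le\lambda^i$ for every user $i$.*
2. *Assume (C1)–(C3). If $\hat c_l\le c_l$ for all $l>1$ and $\sum_l\hat c_l\ge\sum_lc_l$, then $\hat J^i<J^i$ for every user $i$.*

**Proof:** Apply Lemma 3.3 to the segment from $\mathbf c$ to $\hat{\mathbf c}$, on which $\dot c_l=\hat c_l-c_l$. For part 1, put $h_{L+1}=0$. Lemma 3.7 gives
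$$\sum_lh_l\dot c_l=\sum_k(h_k-h_{k+1})\sum_{l\le k}\dot c_l\ge0 .$$
In part 2 we have $\dot c_1>0$, so link 1 is strictly the largest at all interior points of the segment. There,
$$\sum_lh_l\dot c_l=h_1\sum_l\dot c_l+\sum_{l>1}(h_1-h_l)(-\dot c_l).$$
The coefficients $h_1$ and $h_1-h_l$ are positive by Lemmata 3.4 and 3.8. The factors they multiply are nonnegative and not all zero. Hence $\dot J^i<0$ almost everywhere. □

**Theorem 3.10** *Consider any instance, and let $\mathbf c^*=\mathbf c^0+\Delta\mathbf e_1$.*

1. *Under (C1) and (C2), $\mathbf c^*$ is userwise price optimal.*
2. *Under (C1)–(C3), and in particular for M/M/1 delays, $\mathbf c^*$ is also userwise cost optimal. Every other configuration in $\mathcal C_\Delta$ gives every user a strictly higher cost.*

**Proof:** For any $\mathbf c\in\mathcal C_\Delta$ other than $\mathbf c^*$, the choice $\hat{\mathbf c}=\mathbf c^*$ satisfies the capacity hypotheses of both parts of Theorem 3.9. □

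**Remark:** Under (C1) and (C2), Theorem 3.9 also solves the price problem with upper bounds $c_l\le u_l$, where $u_1\ge\dots\ge u_L$ and $u_l\ge c^0_l$. Filling link 1 to its bound, then link 2, and so on, maximizes every partial sum of the capacities. It therefore minimizes every price.

## 4. Limits of the Allocation Rule

We now show that each condition is needed. By Lemma 3.2, we may specify an instance through its equilibrium delays and prices. The following test then applies.

**Lemma 4.1** *Suppose that no price equals a link delay at the equilibrium under $\mathbf c^0$. If the price (cost) sensitivity of some user has $h_1<0$, or has $h_1<h_q$ for some $q$, then $\mathbf c^*$ is not userwise price (cost) optimal for small $\Delta$.*

**Proof:** The sets $\mathcal I_l$ are constant near $\mathbf c^0$, so $\mathbf h$ is continuous there. By Lemma 3.3, adding $\Delta$ to link $l$ lowers the cost by $h_l\Delta+o(\Delta)$, or the price by $h_l\Delta/W_{L^i}+o(\Delta)$. If $h_1<0$, the user does better under $\mathbf c^0$ than under $\mathbf c^*$. If $h_1<h_q$, take $q$ to be the first link of its capacity. For small $\Delta$, the configuration $\mathbf c^0+\Delta\mathbf e_q$ lies in $\mathcal C_\Delta$ and is better for that user than $\mathbf c^*$. □

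The next three propositions are proved in Appendix D. Their instances may have many links, and those of the last two may have many users.

**Proposition 4.2** *If (C1) fails, there is a two-user instance in which $\mathbf c^*$ is neither userwise price optimal nor userwise cost optimal.*

**Proposition 4.3** *If (C2) fails, there is an instance in which $\mathbf c^*$ is not userwise price optimal, and one in which it is not userwise cost optimal.*

**Proposition 4.4** *If (C2) holds and (C3) fails, there is an instance in which some user has a higher cost under $\mathbf c^*$ than under $\mathbf c^0$.*

Together with Theorem 3.10, they give the characterization.

**Theorem 4.5** *Let all links share an admissible delay function $T$.*

1. *The configuration $\mathbf c^*$ is userwise price optimal in every instance if and only if $T$ satisfies (C1) and (C2).*
2. *It is userwise cost optimal in every instance if and only if $T$ satisfies (C1), (C2) and (C3).* □

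**Corollary 4.6** *Let $T(x)=x^{-\alpha}$ with $\alpha>0$. Then $\mathbf c^*$ is userwise price optimal in every instance. It is userwise cost optimal in every instance if and only if $\alpha\ge1$.* □

## 5. Conclusions

On parallel M/M/1 links, users with arbitrary demands agree on the best upgrade: each of them has its lowest cost when the whole allowance goes to the largest link. This holds even though upgrading a smaller link can raise a user's cost.

The agreement depends on the shape of the delay function, and Theorem 4.5 describes the dependence exactly within the admissible class. It persists when all users minimize the same higher moment of packet delay, or lateness beyond a common deadline. It can fail for every moment of order below one, and for $T=x^{-1}+x^{-2}$, although it holds for each of the two summands. General topologies and link-dependent delay functions are outside the scope of these results.

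## APPENDIX

### A. Sensitivity of the Equilibrium

**Proof of Lemma 3.3**

We first adapt the comparison argument of [KOR94, Lemma 3.5]. Given two configurations, let $\mathcal S=\{l:\hat x_l<x_l\}$. By (3.4), a user with $\hat\lambda^j\le\lambda^j$ has $\hat f^j_l\le f^j_l$ on $\mathcal S$. A user with $\hat\lambda^j>\lambda^j$ has $\hat f^j_l\ge f^j_l$ outside $\mathcal S$. In either case its total flow on $\mathcal S$ does not increase, so
$$\sum_{l\in\mathcal S}(x_l-\hat x_l)\le\sum_{l\in\mathcal S}(c_l-\hat c_l).$$
By symmetry, $|x_l-\hat x_l|\le\|\mathbf c-\hat{\mathbf c}\|_1$ for every $l$.

On a segment, the $x_l$ thus stay in a compact subset of $(0,\infty)$, and $s_l$ and $w_l$ are Lipschitz. By (3.4),
$$\lambda^j=\min_{\emptyset\ne B\subseteq\{1,\dots,L\}}\frac{r^j+\sum_{l\in B}w_ls_l}{\sum_{l\in B}w_l}.$$
Hence prices, flows and costs are Lipschitz as well.

Consider an interior point at which all these quantities are differentiable, and put $\nu_l=\dot x_l=-w_l\dot s_l$. If $l>L^j$, then $f^j_l$ is at its minimum value $0$, so $\dot f^j_l=0$. If $l\le L^j$, differentiating (3.4) gives
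$$\dot f^j_l=a^j_l\nu_l+w_l\dot\lambda^j .$$
These derivatives sum to zero over $l$. Therefore $\dot\lambda^j=-\mu^j$, where
$$\mu^j=\frac1{W_{L^j}}\sum_{l\le L^j}a^j_l\nu_l. \tag{A.1}$$
It follows that $\dot{\mathbf c}=M\boldsymbol\nu$, with the matrix $M$ defined by
$$(M\boldsymbol\nu)_l=D_l\nu_l-w_l\sum_{j\in\mathcal I_l}\mu^j. \tag{A.2}$$
System (3.5) is $M^{\mathsf T}\mathbf h=\mathbf g$. Hence $\sum_lh_l\dot c_l=\sum_lg_l\nu_l$, and the price formula follows from (A.1).

For the cost, write $\bar s=\bar s_{L^i}$. Using $\sum_l\dot f^i_l=0$ and then $\sum_{l\le L^i}w_l(\bar s-s_l)=0$, we get
$$-\dot J^i=\sum_{l\le L^i}\big[-f^i_l\dot s_l+(\bar s-s_l)\dot f^i_l\big]=\sum_{l\le L^i}\big[\lambda^i-s_l+(\bar s-s_l)a^i_l\big]\nu_l .$$
By (3.7), this is $\sum_lg_l\nu_l$. □

**Verification of the example in Section 1**

The stated flows satisfy (2.1), with delays $(\frac14,\frac12,1)$ and prices $(1,\frac34)$. For small $\varepsilon>0$, user 2 still avoids link 3, by continuity. User 1 must use it. Otherwise the equilibrium on the first two links would be unchanged, and its price $1$ would exceed the delay of link 3.

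As $\varepsilon\downarrow0$, the cost sensitivity of user 1 therefore tends to the solution of
$$13h_1=\tfrac43+7H_3+5H_2,\qquad 6h_2=3H_3+2H_2,\qquad 2h_3=-\tfrac23+H_3,$$
where $H_2=(4h_1+h_2)/5$ and $H_3=(16h_1+4h_2+h_3)/21$. The solution is $\mathbf h=(615,475,-8)/862$. So $h_3=-4/431$, and Lemma 3.3 gives the claim.

### B. Proof of Lemma 3.4

Fix $p$. Let $d_l=w_l$ for $l\le p$ and $d_l=0$ otherwise, and put $\boldsymbol\nu=M^{-1}\mathbf d$. By (3.6), the inverse of $M^{\mathsf T}$ has nonnegative entries, so $\boldsymbol\nu\ge0$. By (A.2), $\nu_1\ge w_1/D_1>0$. Define two affine functions of $\lambda$:
$$G_k(\lambda)=\sum_{l\le k}\nu_la_\lambda(s_l),\qquad \Psi_k(\lambda)=\sum_{l\le k}\nu_l\big[\lambda-s_l+(\bar s_k-s_l)a_\lambda(s_l)\big].$$
Then
$$W_pH_p=\sum_ld_lh_l=\sum_lg_l\nu_l=\Psi_{L^i}(\lambda^i),$$
and we must show that this number is positive.

*Step 1: a bound on $\nu_{k+1}$.* Let $k<L$ and $t=s_{k+1}$. Sum the first $k$ rows of $M\boldsymbol\nu=\mathbf d$. The terms of users with $L^j\le k$ cancel by (A.1), leaving
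$$\sum_{l\le k}\nu_l\Big(1+\sum_{j\in\mathcal I_{k+1}}a^j_l\Big)=\sum_{l\le k}d_l+W_k\sum_{j\in\mathcal I_{k+1}}\mu^j. \tag{B.1}$$
Since $d_l/w_l$ is nonincreasing, the right-hand side is at least
$$W_k\Big(\frac{d_{k+1}}{w_{k+1}}+\sum_{j\in\mathcal I_{k+1}}\mu^j\Big)=\frac{W_kD_{k+1}\nu_{k+1}}{w_{k+1}} .$$
For $s\le t\le\lambda$ we have $a_t(s)\ge1$, and by (3.2),
$$a_\lambda(t)a_t(s)-a_\lambda(s)=\frac{(\lambda-t)\big(\rho(s)+t-s-\rho(t)\big)}{\rho(s)\rho(t)}\ge0 .$$
So the left-hand side of (B.1) is at most $D_{k+1}G_k(t)$. We conclude that
$$W_k\nu_{k+1}\le w_{k+1}G_k(t). \tag{B.2}$$

*Step 2: passing from $k$ to $k+1$.* With the same $t$,
$$\bar s_{k+1}-\bar s_k=\frac{w_{k+1}(t-\bar s_k)}{W_{k+1}},\qquad t-\bar s_{k+1}=\frac{W_k(t-\bar s_k)}{W_{k+1}} .$$
Thus (B.2) gives
$$\Psi_{k+1}(t)-\Psi_k(t)=\frac{t-\bar s_k}{W_{k+1}}\big(w_{k+1}G_k(t)-W_k\nu_{k+1}\big)\ge0. \tag{B.3}$$

*Step 3: a point where every $\Psi_k$ is negative.* Put $z=s_1-\rho_1$, $y_l=s_l-z>0$ and $\bar y=\bar s_k-z>0$. Since $y_1=\rho_1$ and $\frac12\le\rho'\le1$, we have $y_l/2\le\rho_l\le y_l$. Substitution gives
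$$\Psi_k(z)=-\sum_{l\le k}\frac{\nu_l}{\rho_l}\Big[\bar y\,(y_l-\rho_l)+y_l(2\rho_l-y_l)\Big]<0,$$
where the term $l=1$ makes the inequality strict. As $z<s_k$, the affine function $\Psi_k$ is strictly increasing whenever $\Psi_k(s_k)\ge0$.

Now $\Psi_1(s_1)=0$. If $\Psi_k(s_k)\ge0$, then Step 3 and (B.3) give
$$\Psi_{k+1}(s_{k+1})\ge\Psi_k(s_{k+1})\ge0 .$$
By induction, $\Psi_k(s_k)\ge0$ for all $k$. Since $\lambda^i>s_{L^i}$, Step 3 yields $\Psi_{L^i}(\lambda^i)>0$. □

### C. Proofs of the Results in Subsection 3.5

Call link $k$ a *record* if $h_k\le h_l$ for all $l<k$. Link 1 is a record. For a record $k$, let $k'$ denote the first link with $h_{k'}<h_k$, if there is one. Then $k'>k$, and $k'$ is a record. Also $s_l<s_{k'}$ for all $l<k'$, because links of equal delay have equal sensitivity.

**Proof of Lemma 3.7**

Here $\mathbf g\ge0$, so $\mathbf h\ge0$ by (3.6). For $\eta\ge0$ define
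$$V_\eta(s)=\phi(s)-\eta v(s)+\sum_j(H^j-\eta)(\lambda^j-s)^+ .$$
This is nonincreasing in $\eta$. By (3.3) and (3.8),
$$\mathcal DV_\eta(s_l)=D_l(h_l-\eta). \tag{C.1}$$

For a record $k$, put $\eta=h_k$. Put $t=s_{k'}$ if $k'$ exists, and $t=\infty$ otherwise. A user with $\lambda^j\le t$ occupies only links with $h_l\ge\eta$, so it has $H^j\ge\eta$. Every other user contributes an affine term to $V_\eta$ on $s\le t$. Since $\phi$ is convex and $v$ is concave, $V_\eta$ is convex on $s\le t$.

We prove two statements by downward induction over the records:

(a) There is no $s<t$ with $V_\eta(s)>0$ and $V'_\eta(s)>0$.

(b) $V_\eta(s_k)\le0$.

If $t=\infty$, every term of $V_\eta$ is nonincreasing in $s$, which gives (a). If $t<\infty$, a violation of (a) would give $V_\eta(t)>0$ by convexity. But statement (b) for $k'$ gives
$$V_\eta(t)\le V_{h_{k'}}(s_{k'})\le0 .$$
So (a) holds. By (C.1), $V_\eta(s_k)=\rho_kV'_\eta(s_k)$, and (b) follows from (a).

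Now let $m$ be a link with $s_k<s_m<t$. Then $h_m\ge\eta$, so $V_\eta(s_m)\ge\rho_mV'_\eta(s_m)$ by (C.1). Statement (a) forces $V'_\eta(s_m)\le0$. Lemma 3.6, applied at $s_k$ and $s_m$, gives $\mathcal DV_\eta(s_m)\le0$. Hence $h_m=\eta$.

So $\mathbf h$ is constant from each record $k$ until it drops at $k'$, or up to link $L$ if $k'$ does not exist. Starting at link 1, we see that $\mathbf h$ is nonincreasing. □

**Proof of Lemma 3.8**

The function $\psi$ has a concave kink at $\lambda^i$, so the preceding proof must be modified. Its positive part $\psi^+=(\lambda^i-s)^+(\bar s_{L^i}-s)^+$ is convex and nonincreasing. For $\eta\ge0$ define
$$U_\eta(s)=\psi(s)-\eta v(s)-\sum_j(\eta-H^j)^+(\lambda^j-s)^+,$$
and let $\tilde U_\eta$ be the same expression with $\psi^+$ in place of $\psi$. Both are nonincreasing in $\eta$. If either is positive at a point, then $\psi$ is positive there, and the two functions agree near that point.

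By (3.3),
$$\mathcal DU_\eta(s_l)=g_l-\eta-\sum_{j\in\mathcal I_l}a^j_l(\eta-H^j)^+\le D_l(h_l-\eta), \tag{C.2}$$
where the inequality comes from (3.8).

For a record $k$, put $\eta=h_k^+$, and define $t$ as follows.

- If no user has $H^j<\eta$, put $t=\infty$. Then $\tilde U_\eta=\psi^+-\eta v$ is nonincreasing.
- Otherwise $\eta>0$ by Lemma 3.4. Hence $\eta=h_k$, and $k'$ exists. Put $t=s_{k'}$. Every user with $H^j<\eta$ occupies link $k'$, and so has $\lambda^j>t$.

In both cases the sum in $U_\eta$ is affine on $s\le t$. Thus $\tilde U_\eta$ is convex on $s\le t$, and $U_\eta$ is strictly convex on $s<\min(t,\lambda^i)$.

Again we use downward induction over the records, now for these statements:

(a) There is no $s<t$ with $U_\eta(s)>0$ and $U'_\eta(s)>0$.

(b) $\tilde U_\eta(s_k)\le0$.

A point violating (a) also has $\tilde U_\eta>0$ and $\tilde U'_\eta>0$. If $t=\infty$, this contradicts monotonicity. If $t<\infty$, convexity gives $\tilde U_\eta(t)>0$, whereas (b) for $k'$ gives
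$$\tilde U_\eta(t)\le\tilde U_{h_{k'}^+}(s_{k'})\le0 .$$
So (a) holds. If (b) failed, then $U_\eta(s_k)>0$. Since $\mathcal DU_\eta(s_k)\le0$ by (C.2), we would also have $U'_\eta(s_k)>0$, contradicting (a).

Suppose now that $\mathbf h$ attains its maximum at a link $m$ with $s_m>s_1$. By Lemma 3.4, $h_m\ge h_1>0$. Let $k$ minimize $h_k$ among the links with $s_k<s_m$. Then $k$ is a record; take $\eta$ and $t$ as above. We have $\eta\le h_m$. We also have $s_m<t$, because no link of delay at most $s_m$ has sensitivity below $h_k$.

Since $h_m-H^j\ge(\eta-H^j)^+$ for every $j$, equation (3.5) gives
$$g_m\ge h_m+\sum_{j\in\mathcal I_m}a^j_m(\eta-H^j)^+ .$$
This has two consequences. First, $g_m>0$, so $s_m<\lambda^i$. Second, $\mathcal DU_\eta(s_m)\ge0$, so (a) forces $U'_\eta(s_m)\le0$.

Both $s_k$ and $s_m$ thus lie in the interval where $U_\eta$ is strictly convex, and $\mathcal DU_\eta(s_k)\le0$. Lemma 3.6 gives $\mathcal DU_\eta(s_m)<0$, a contradiction. The maximum of $\mathbf h$ is therefore attained exactly on the links of delay $s_1$, which are those of capacity $c_1$. □

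### D. Proofs of the Results in Section 4

In this appendix, $s_1<\dots<s_K$ are the delays of *classes* of identical links, and class $k$ has $N_k$ links. Sensitivities are constant on each class. So (3.5) becomes a system of $K$ equations, with averages formed using the weights $N_kw_k$.

The argument for (3.6) works for arbitrary nonnegative coefficients and arbitrary probability weights. The solution is therefore continuous in the coefficients, the weights and $\mathbf g$, including where some weights vanish. The inequalities in Lemma 4.1 are strict. For a fixed number of users, it is thus enough to verify them in a limiting system in which:

- the weights take limiting values obtained by varying the $N_k$;
- some users have "price $s_k+$", meaning that they occupy classes $1,\dots,k$ and their price decreases to $s_k$.

Any actual instance close enough to such a limit satisfies Lemma 4.1. Below, the user whose sensitivity we compute has price $\lambda$, and $\bar s$ stands for its $\bar s_{L^i}$. On the classes it occupies, the right-hand side (3.7) for its cost can be rewritten as
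$$g_l=(\lambda-s_l)\,a_{\bar s}(s_l)+\bar s-s_l,\qquad\text{so that}\qquad \frac{g_l}{\lambda}\to a_{\bar s}(s_l)\ \text{ as }\lambda\to\infty. \tag{D.1}$$

**Proof of Proposition 4.2**

Since (3.2) fails, there are $s_1<s_2$ with $\rho_1-s_1<\rho_2-s_2$. Take three classes with $N_1=N_2=1$, and two users with prices $\lambda$ and $\Lambda$, where $s_2<\lambda<s_3<\Lambda$.

For the price of the first user, $\rho_lg_l=\lambda+\rho_l-s_l$ when $l=1,2$. For its cost, (D.1) gives $\rho_lg_l/\lambda\to\bar s+\rho_l-s_l$. Fix $\lambda$ so large that $\rho_1g_1<\rho_2g_2$ in both cases, and then fix $s_3$.

Let $N_3\to\infty$. The second user's average becomes $h_3$, and the equation of class 3 gives $h_3=0$. The remaining equations are
$$h_l+a_\lambda(s_l)(h_l-H_2)+a_\Lambda(s_l)h_l=g_l,\qquad l=1,2 .$$
As $\Lambda\to\infty$, the solution stays bounded by (3.6). Hence $h_1,h_2\to0$, and then $\Lambda h_l\to\rho_lg_l$. So $h_1<h_2$ for large $\Lambda$, and Lemma 4.1 applies. □

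**Proof of Proposition 4.3**

Choose $s_2$ with $E'(x(s_2))<0$, and put $E_2=E(x(s_2))$. By (3.1), $E_2\,(1-\rho'(s_2))>1$. We can therefore fix $s_1<s_2$ with
$$E_2\,(\delta_1+\rho_1-\rho_2)>\delta_1, \tag{D.2}$$
where $\delta_l=s_{l+1}-s_l$. The delays $s_3,\dots,s_K$ are chosen next.

*Step 1: an auxiliary system.* Given $\mathbf g$, define $y_2,\dots,y_K$ by the triangular system
$$\sum_{k>l}a_{s_k}(s_l)\,y_k=g_l-g_K,\qquad l=1,\dots,K-1. \tag{D.3}$$
We claim that the delays can be chosen so that $y_2<0$ when $g_l=a_{s_K}(s_l)$.

For this $\mathbf g$, put
$$\Gamma(s)=s_K-s-\sum_{k\ge2}y_k(s_k-s)^+,\qquad Z_l=\frac{\Gamma(s_l)}{\rho_l}.$$
System (D.3) says that $\mathcal D\Gamma(s_l)=1$. So $\Gamma$ has slope $Z_l-1$ on $[s_l,s_{l+1}]$, and
$$\Gamma(s_{l+1})-\Gamma(s_l)=\delta_l\Big(\frac{\Gamma(s_l)}{\rho_l}-1\Big),\qquad \Gamma(s_K)=0. \tag{D.4}$$
Comparing the slopes on the two sides of $s_2$, and using (D.4) with $l=1$, gives
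$$y_2=Z_1-Z_2=\frac{\delta_1-Z_2(\delta_1+\rho_1-\rho_2)}{\rho_1+\delta_1}. \tag{D.5}$$

Recursion (D.4) is the implicit Euler scheme, run downward from $s_K$, for the linear equation $\gamma'=\gamma/\rho-1$ with $\gamma(s_K)=0$. The solution of this equation is
$$\gamma(s)=\frac{x(s)-x(s_K)}{w(s)}.$$
Hold the endpoints $s_2$ and $s_K$ fixed, and let the intermediate delays form a uniform grid whose mesh tends to zero. Convergence of Euler's method gives
$$Z_2\to\frac{\gamma(s_2)}{\rho_2}=E_2\Big(1-\frac{x(s_K)}{x(s_2)}\Big).$$
Since $x(s)\to0$ as $s\to\infty$, a large last delay and a fine grid make $Z_2$ as close to $E_2$ as we wish. Then $y_2<0$, by (D.2) and (D.5). Fix such delays.

*Step 2: the instance.* Take one user with price $\lambda>s_K$. For each $k=2,\dots,K$, add $n_k=n^{K+1-k}$ users with price $s_k+$. Let all ratios $N_{k+1}/N_k$ tend to infinity. In the limit, the average of $\mathbf h$ over classes $1,\dots,k$ is $h_k$, and $\bar s=s_K$. System (3.5) becomes
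$$h_l+a_\lambda(s_l)(h_l-h_K)+\sum_{k>l}n_ka_{s_k}(s_l)(h_l-h_k)=g_l. \tag{D.6}$$

For the price sensitivity, $g_l\to a_{s_K}(s_l)$ as $\lambda\downarrow s_K$. For the cost sensitivity, $g_l/\lambda\to a_{s_K}(s_l)$ as $\lambda\to\infty$, by (D.1). System (D.3) is linear, so in either case we can fix $\lambda$ such that its solution for the actual $\mathbf g$ has $y_2<0$.

*Step 3: many users.* We show by downward induction on $k$ that
$$n_k(h_{k-1}-h_k)\to y_k\quad\text{as } n\to\infty .$$
First, (D.6) gives $h_K=g_K$. Let $l<K$, and assume the claim for all $k>l+1$. Then $h_{l+1}\to g_K$. Also $n_k(h_{l+1}-h_k)\to y_k$ for $k>l+1$, because $n_k/n_m\to0$ whenever $m<k$. Substitute $h_l=h_{l+1}+(h_l-h_{l+1})$ in (D.6). This gives
$$\Big(1+a_\lambda(s_l)+\sum_{k>l}n_ka_{s_k}(s_l)\Big)(h_l-h_{l+1})\ \longrightarrow\ g_l-g_K-\sum_{k>l+1}a_{s_k}(s_l)y_k .$$
By (D.3), the limit equals $a_{s_{l+1}}(s_l)\,y_{l+1}$. The first factor on the left is asymptotic to $n_{l+1}a_{s_{l+1}}(s_l)$. This proves the claim for $k=l+1$.

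Since $y_2<0$, we have $h_1<h_2$ for large $n$, and Lemma 4.1 applies. □

**Proof of Proposition 4.4**

Under (C2) we have $v'\ge0$, so $E\ge1$. As (C3) fails, $E_0=\lim_{x\downarrow0}E(x)$ lies in $[1,2)$. By (3.1), as $s\to\infty$,
$$\frac{v(s)}s\to E_0-1,\qquad \frac{\rho(s)}s\to1-\frac1{E_0}<\frac12 .$$
Fix $\beta$ strictly between $1-1/E_0$ and $1/2$. Then fix $\pi\in(0,1)$ so small that $(1-\pi)/\beta>2-\pi$.

Take two classes with normalized weights $p_1=1-\pi$ and $p_2=\pi$. With $\delta=s_2-s_1$, we have $\bar s=s_1+\pi\delta$. Consider
$$Q=\sum_{l=1}^2p_l\frac{a_{\bar s}(s_l)}{a_{s_2}(s_l)}=(1-\pi)\frac{\rho_1+\pi\delta}{\rho_1+\delta}+\pi\Big(1-\frac{(1-\pi)\delta}{\rho_2}\Big).$$
For fixed $s_1$,
$$\limsup_{s_2\to\infty}Q\le\pi\Big(2-\pi-\frac{1-\pi}\beta\Big)<0 .$$
Fix $s_2$ with $Q<0$. By (D.1), we can then fix $\lambda>s_2$ so that the cost right-hand side of a user with price $\lambda$ satisfies
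$$\sum_l\frac{p_lg_l}{a_{s_2}(s_l)}<0. \tag{D.7}$$

Add $n$ users with price $s_2+$. All users have the same average $H$, and (3.5) reads $D_l(h_l-H)=g_l-H$. Averaging gives
$$H=\frac{\sum_lp_lg_l/D_l}{\sum_lp_l/D_l},\qquad h_1=H+\frac{g_1-H}{D_1}.$$
As $n\to\infty$, we have $D_l/n\to a_{s_2}(s_l)$. By (D.7), $H$ and $h_1$ tend to the same negative limit. So $h_1<0$ for large $n$, and, as in Lemma 4.1, a small addition to link 1 raises this user's cost. □

## References

[ABB06] M. Abbad, R. El Azouzi and M. El Kamili, "The Problem of Capacity Addition in Multi-user Elastic Demand Communication Networks," *Mathematical Methods of Operations Research*, vol. 63, pp. 461–471, 2006.

[ALT03] E. Altman, R. El Azouzi and O. Pourtallier, "Avoiding Paradoxes in Multi-agent Competitive Routing," *Computer Networks*, vol. 43, pp. 133–146, 2003.

[ARR65] K. J. Arrow, *Aspects of the Theory of Risk-Bearing.* Helsinki: Yrjö Jahnsson Foundation, 1965.

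[BHA13] U. Bhaskar, K. Ligett and L. J. Schulman, "The Network Improvement Problem for Equilibrium Routing," arXiv:1307.3794, 2013.

[FUJ15] S. Fujishige, M. X. Goemans, T. Harks, B. Peis and R. Zenklusen, "Matroids are Immune to Braess Paradox," arXiv:1504.07545, 2015.

[KLI20] M. Klimm and P. Warode, "Complexity and Parametric Computation of Equilibria in Atomic Splittable Congestion Games via Weighted Block Laplacians," in *Proceedings of SODA*, 2020.

[KOR94] Y. A. Korilis, A. A. Lazar and A. Orda, "Architecting Noncooperative Networks," Technical Report CU/CTR/TR 385-94-32, Columbia University, 1994.

[KOR97] Y. A. Korilis, A. A. Lazar and A. Orda, "Capacity Allocation under Noncooperative Routing," *IEEE Transactions on Automatic Control*, vol. 42, pp. 309–325, 1997.

[KOR99] Y. A. Korilis, A. A. Lazar and A. Orda, "Avoiding the Braess Paradox in Non-cooperative Networks," *Journal of Applied Probability*, vol. 36, pp. 211–222, 1999.

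[LIB99] L. Libman and A. Orda, "The Designer's Perspective to Atomic Noncooperative Networks," *IEEE/ACM Transactions on Networking*, vol. 7, pp. 875–884, 1999.

[ORD93] A. Orda, R. Rom and N. Shimkin, "Competitive Routing in Multiuser Communication Networks," *IEEE/ACM Transactions on Networking*, vol. 1, pp. 510–521, 1993.

[PRA64] J. W. Pratt, "Risk Aversion in the Small and in the Large," *Econometrica*, vol. 32, pp. 122–136, 1964.
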